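# ON APPROXIMATING BAYES MODELS BY MIXTURES OF DIRICHLET PROCESSES AT ALL SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

Let $\mathcal Q$ be any prior on the probability measures of a Polish space $\mathcal X$, and let the data be generated from $\mathcal Q$. It is shown that there is a mixture of Dirichlet processes such that (i) with probability as near one as desired, its posterior is as near as desired to that of $\mathcal Q$ at all sample sizes simultaneously, and (ii) it has full support, and a version of its posterior is consistent at every distribution. If all nonempty open subsets of $\mathcal X$ are uncountable, as in Euclidean space, the Kantorovich distance between the two posteriors can be kept below any prescribed power of $1/n$, and no faster bound is available for all priors. If $\mathcal X$ is uncountable, a decreasing sequence satisfying a doubling condition can bound the total variation error of prediction, for all priors, if and only if it is not summable.

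*AMS subject classifications.* Primary 62G20; secondary 62F15, 60G57.

*Key words and phrases.* Mixture of Dirichlet processes, adequacy, posterior approximation, merging of opinions, consistency.

## 1. Introduction

In a Bayes model a probability measure $F$ on the sample space $\mathcal X$ is drawn from a prior $\mathcal Q$, and given $F$ the observations $X_1,X_2,\dots$ are i.i.d. with law $F$. A parametric model $\{P_\theta\}$ with prior $\tau$ is the case $\mathcal Q=\int\delta_{P_\theta}\,\tau(d\theta)$. A statistician who replaces $\mathcal Q$ by a nonparametric prior would like to reach the same conclusions when $\mathcal Q$ is right, and to learn the true distribution when it is wrong.

Dalal and Hall [4] proved that the mixtures of Dirichlet processes (MDP's) of Ferguson [10] and Antoniak [1] are weakly dense among all priors, a property they named *adequacy*. Their theorem concerns the no-sample problem. They pointed out that it does not give convergence of posteriors, or of the laws of the probabilities of Borel sets, and they left rates open.

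The closest later work is that of Regazzini and Sazonov [17]. They constructed explicit approximating mixtures on Polish spaces, proved that the posteriors converge, and estimated the error under further assumptions. For exponential families see [5] and [8], and for Wasserstein bounds see [9]. In these results the sample size is held fixed while the approximation is refined.

In this paper we show that one MDP can serve for the whole sequence of posteriors. We call this property *uniform adequacy*. It holds for every prior on every Polish space (Theorem 4), and the MDP can be made consistent at every distribution. We also determine how fast the two posteriors can be made to merge (Theorems 3 and 5).

* If all nonempty open sets are uncountable, the attainable bounds in Kantorovich distance are exactly those that decrease at most polynomially.
* If $\mathcal X$ is uncountable, the attainable regular bounds in a stronger distance, which controls all Borel sets, are exactly the nonsummable ones.
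* If $\mathcal X$ is finite and has at least two points, the critical rate is $n^{-1/2}$, in the sense of powers of $n$.

The merging theorem of Blackwell and Dubins [2] does not apply here, since a prior carried by continuous distributions is singular to every MDP. Nor does the natural mixture $\int\mathcal D(MF)\,\mathcal Q(dF)$ of [4] suffice: Section 5 shows that it can fail at sample sizes near $M$, however large $M$ is. Moreover, MDP's with unbounded total mass may be inconsistent ([12], [15]).

We use two devices. The first puts part of the base measure on a set that the data avoid, so that each component of the mixture is discredited before its Dirichlet noise matters. The second restores consistency without leaving the class of MDP's.

Several ideas come from earlier work. The second device rests on Freedman's tail-free argument [11] and on the uniform multinomial bounds of Diaconis and Freedman [7]. Domination of one marginal law by another with decreasing coefficients was studied by Ryabko and Hutter [18]. Wu et al. [21] obtain efficiency on a parametric model and consistency off it from priors that contain the parametric prior as a component, which an MDP cannot do for a continuous model.

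## 2. Preliminaries

As in [4], a Polish space $\mathcal X$ is a Borel subset of a complete separable metric space. We truncate its metric $\rho$ so that $\rho\le1$. The space $\mathcal M(\mathcal X)$ of probability measures carries the Kantorovich distance $d(P,G)$, the infimum of $E\rho(Y,Y')$ over couplings of $P$ and $G$. Let $W$ be the Kantorovich distance between priors built in the same way on $d$. It metrizes weak convergence. Each of $W$ and the Prohorov distance of [4] is bounded by a constant times a power of the other.

Write $Pf=\int f\,dP$. Let $V(\mathcal P,\mathcal Q)$ be the supremum, over Borel $f:\mathcal X\to[0,1]$, of the Kantorovich distance on the line between the laws of $Pf$ under $\mathcal P$ and under $\mathcal Q$. This is a hierarchical metric in the sense of [3]. The supremum may be taken over a fixed countable family of simple functions. Both $W$ and $V$ are at most the total variation distance $\|\mathcal P-\mathcal Q\|=\sup_B|\mathcal P(B)-\mathcal Q(B)|$.

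Let $p_n$ and $q_n$ be the marginal laws of $\mathbf X_n=(X_1,\dots,X_n)$ under $\mathcal P$ and $\mathcal Q$. For $\mathbf x\in\mathcal X^n$, let $\mathcal P_{\mathbf x},\mathcal Q_{\mathbf x}$ be the posteriors and $\hat F_{\mathbf x}$ the empirical measure. The symbol $\Pr$ refers to the joint law of $(F,X_1,X_2,\dots)$ when $F$ has law $\mathcal Q$. We say that $\mathcal P$ is *compatible* with $\mathcal Q$ if $q_n\ll p_n$ for all $n$. In that case
$$W_n=W(\mathcal P_{\mathbf X_n},\mathcal Q_{\mathbf X_n}),\qquad V_n=V(\mathcal P_{\mathbf X_n},\mathcal Q_{\mathbf X_n}),\qquad n\ge0,$$
are $\Pr$-a.s. independent of the versions chosen. The total variation distance $D_n$ between the two predictive laws of $X_{n+1}$ satisfies $D_n\le V_n$.

Fix any $\sigma$-finite measure $\mu$ on $\mathcal X$, for example Lebesgue measure.

**DEFINITION.** A prior $\mathcal P$ is *robust* if it has full support, $\mu^n\ll p_n$ for all $n$, and some version of its posterior satisfies $W(\mathcal P_{\mathbf X_n},\delta_{F_0})\to0$ a.s. under i.i.d. sampling from every $F_0\in\mathcal M(\mathcal X)$.

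When $F_0\ll\mu$ the choice of version is immaterial.

Given a nonempty Borel set $Z$, we shall use successively finer finite partitions $\mathcal A_1,\mathcal A_2,\dots$ of $\mathcal X$ into nonempty Borel cells. We require that $Z$ be a union of cells of $\mathcal A_1$, and that the diameter of the cell containing any given point tend to zero. The partitions generated by $Z$ and the first $i$ sets of a countable base will do. Let $k_i$ be the number of cells of $\mathcal A_i$, and put
$$\|P-G\|_i=\tfrac12\sum_{A\in\mathcal A_i}|P(A)-G(A)|,\qquad \omega_i(G)=\sum_{A\in\mathcal A_i}G(A)\operatorname{diam}A .$$
Then $\omega_i(G)\to0$ for every $G$. Matching as much mass as possible within cells gives
$$d(P,G)\le\|P-G\|_i+\omega_i(G).\tag{1}$$
We also fix a probability measure $\nu$ that dominates $\mu$ and charges every cell of every $\mathcal A_i$. In particular $\nu$ has full support.

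Let $\mathcal D(\alpha)$ be the Dirichlet process prior with parameter $\alpha$. Put $|\alpha|=\alpha(\mathcal X)$, $\bar\alpha=\alpha/|\alpha|$ and $(a)_n=a(a+1)\cdots(a+n-1)$. An MDP is a prior $\int\mathcal D(\alpha)H(d\alpha)$. We use the following standard facts ([10]; [13], Chapter 4).

* The posterior of $\mathcal D(\alpha)$ is $\mathcal D(\alpha+\sum_l\delta_{x_l})$.
* The marginal law $m_\alpha^n$ of the sample is that of the Pólya urn. Hence $m_\alpha^n\ge\alpha^n/(|\alpha|)_n$ and $m_\alpha^n(B^n)=(\alpha(B))_n/(|\alpha|)_n$.
* The variable $Pf$ has mean $\bar\alpha f$ and variance $\operatorname{Var}_{\bar\alpha}(f)/(|\alpha|+1)$.
* $P$ is a.s. discrete.
* For a finite partition whose cells have positive $\alpha$-measure, the vector $(P(A))_A$ is independent of the conditional laws $(P(\cdot\mid A))_A$.

For $M\ge1$ define
$$\varphi(M,G)=M^{-1}+\inf_i\{\omega_i(G)+k_iM^{-1/2}\}.$$
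This function is bounded, and it tends to zero as $M\to\infty$ for each $G$.

**LEMMA 1.** (a) *If $\alpha(Z)\ge r\ge1$ and $|\alpha|\le t\,\alpha(Z)$, then $m_\alpha^n((Z^c)^n)\le(rt)^r(n+1)^{-r}$ for all $n\ge0$.*

(b) *If $P$ has law $\mathcal D(MG+\beta)$, where $G\in\mathcal M(\mathcal X)$, $M\ge1$ and $|\beta|\le n+1$, then $E\,d(P,G)\le(n+1)\varphi(M,G)$. The same bound holds for $E|Pf-Gf|$, for every Borel $f:\mathcal X\to[0,1]$.*

PROOF. (a) With $a=\alpha(Z)$, the probability in question is
$$\prod_{l=0}^{n-1}\Big(1-\frac a{|\alpha|+l}\Big)\le\Big(1+\frac n{|\alpha|}\Big)^{-a}\le\Big(1+\frac{n}{rt}\Big)^{-r}.$$
The first step uses $\sum_{l<n}(|\alpha|+l)^{-1}\ge\log(1+n/|\alpha|)$, and the second is Bernoulli's inequality. Since $rt\ge1$, the claim follows.

(b) For $\alpha=MG+\beta$ we have $\|\bar\alpha-G\|\le(n+1)/M$. The variance formula gives $E|Pf-\bar\alpha f|\le M^{-1/2}$ and $E\|P-\bar\alpha\|_i\le k_iM^{-1/2}$. Now use (1). ∎

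**LEMMA 2.** *Let $J,J'$ be probability laws of a pair $(P,\mathbf x)$. Suppose that $J\ge aJ'$ with $a>0$, and that $J'(\mathbf x\in B)=1$. Then*
$$\int\|J(\cdot\mid\mathbf x)-J'(\cdot\mid\mathbf x)\|\,dJ'\le1-\frac a{J(\mathbf x\in B)}.$$

PROOF. Conditioning $J$ on $\{\mathbf x\in B\}$ does not change its conditional laws at points of $B$. So we may assume $J(\mathbf x\in B)=1$. Let $g\le1$ be the density of the $\mathbf x$-marginal of $aJ'$ with respect to that of $J$. Then $J(\cdot\mid\mathbf x)\ge g(\mathbf x)J'(\cdot\mid\mathbf x)$ a.e., so the integrand is at most $1-g$. As $\int g\,dJ=a$, Jensen's inequality gives $\int(1-g)\,dJ'=a^{-1}\int g(1-g)\,dJ\le1-a$. ∎

Call a sequence $(\varepsilon_n)_{n\ge0}$ *regular* if it is positive and nonincreasing and $\inf_n\varepsilon_{2n}/\varepsilon_n>0$. A regular sequence is bounded below by $c(n+1)^{-s}$ for some $c,s>0$. Put $\gamma_j=2^{-j}$.

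**LEMMA 3.** *If $(\varepsilon_n)$ is regular and $\sum\varepsilon_n=\infty$, there is a probability vector $(w_j)_{j\ge1}$ such that, for all $n\ge0$,*
$$S_n:=\sum_jw_j(1-\gamma_j)^n\ge\frac1{n+1},\qquad\sum_jw_j\gamma_j(1-\gamma_j)^n\le\varepsilon_nS_n .$$

PROOF. Replace $\varepsilon_n$ by $\min(\varepsilon_n,1/(n+2))$. The sequence remains regular and, by Cauchy condensation, nonsummable. The second inequality says that $S_{n+1}\ge(1-\varepsilon_n)S_n$, so it now implies the first.

Put $e_j=\varepsilon_{2^j}$, and choose $K$ with $e_j\le Ke_{j+1}$ for all $j$. For $0<b\le\frac12$ let
$$h_j=b\,2^j(e_j-e_{j+1}),\qquad U_j=\prod_{1\le l<j}(1-h_l),\qquad w_j=h_jU_j .$$
Then $0\le h_j\le\frac12$. Also $\sum h_j=\infty$, because
$$\infty=\sum_m2^me_m\le\sum_j2^{j+1}(e_j-e_{j+1}).$$
Hence $\sum_{j\ge m}w_j=U_m$, and $U_1=1$.

Given $n$, let $m\ge1$ be least with $2^m\ge2n$. For $j\ge m$ we have $(1-\gamma_j)^n\ge\frac12$, so $S_n\ge U_m/2$. Moreover $\sum_{j\ge m}w_j\gamma_j\le b\,e_mU_m$. For $j=m-l$ with $1\le l<m$, we have $w_j\gamma_j\le b(2K)^le_mU_m$ and $n\gamma_j\ge2^{l-2}$. Therefore
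$$\sum_jw_j\gamma_j(1-\gamma_j)^n\le2b\,e_mS_n\Big(1+\sum_{l\ge1}(2K)^l\exp(-2^{l-2})\Big).$$
Since $e_m\le\varepsilon_n$, a sufficiently small $b$ works for all $n$. ∎

## 3. Some results on the posteriors of MDP's

We first show that a small modification makes an MDP robust. The bounds obtained do not depend on the MDP being modified, and the added part has little influence on samples that avoid $Z$. We then give lower bounds on the speed of merging.

**THEOREM 1.** *Let $Z$, $(\mathcal A_i)$ and $\nu$ be as in Section 2, let $r\ge1$ be an integer, and let $0<\eta\le\frac12$. Let $\Pi$ be an MDP all of whose parameters satisfy $\alpha\ge\nu$. Then there is a robust MDP $\mathcal P=(1-\kappa)\Pi+\mathcal R$, where $0\le\kappa\le\eta$ and $\mathcal R$ is a nonnegative measure, such that*
$$\int P(Z^c)^n\,\mathcal R(dP)\le\eta(n+1)^{-r},\qquad n\ge0.\tag{2}$$
*A version of its posterior satisfies, for all $i,n\ge1$ and all $\mathbf x\in\mathcal X^n$,*
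$$\int\|P-\hat F_{\mathbf x}\|_i\,\mathcal P_{\mathbf x}(dP)\le\Delta_{i,n},\tag{3}$$
*where*
$$\Delta_{i,n}^2=\frac1{2n}\log\big\{2^{i+1}\eta^{-1}r^re^{k_i+1}(n+k_i+1)^{k_i+r+1}\big\}.$$

PROOF. Let $\ell=(\ell_A)_{A\in\mathcal A_i}$ be a vector of positive integers, with sum $|\ell|$. The *step* $(i,\ell)$ replaces a parameter $\alpha\ge\nu$ by a random parameter $\alpha'$, as follows. Put $L=\lceil|\alpha|\rceil+|\ell|+r$. Draw $\mathbf y$ from $m_\alpha^{L|\ell|}$, conditioned on having exactly $L\ell_A$ terms in each cell $A$. Set $\alpha'=\alpha+\sum_l\delta_{y_l}$.

The numbers $\alpha'(A)=\alpha(A)+L\ell_A$ are not random. By conjugacy, the mean of $\mathcal D(\alpha')$ is the law of $P$ given the conditioning event. Thus
$$E\,\mathcal D(\alpha')(dP)=C\prod_{A\in\mathcal A_i}P(A)^{L\ell_A}\,\mathcal D(\alpha)(dP),\tag{4}$$
where $C$ and $L$ depend only on $\ell$, $r$ and the restriction of $\alpha$ to $\mathcal A_i$.

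Independently for each $i$, schedule the step $(i,\ell)$ with probability
$$u_i(\ell)=\eta\,2^{-i}r^{-r}(|\ell|+1)^{-k_i-r-1},$$
and schedule no step of index $i$ with the remaining probability. At most $l^{k_i-1}$ vectors have $|\ell|=l$, so
$$\sum_i\sum_\ell u_i(\ell)\,\{r(|\ell|+1)\}^r\le\eta.\tag{5}$$
Hence the schedule is well defined and a.s. finite, and it is nonempty with probability $\kappa\le\eta$.

Draw a parameter from the mixing measure of $\Pi$, independently of the schedule. Apply the scheduled steps to it in *decreasing* order of $i$, and call the result $\alpha^*$. Then $\mathcal P=E\,\mathcal D(\alpha^*)$ is an MDP of the form $(1-\kappa)\Pi+\mathcal R$, where $\mathcal R$ is the contribution of the nonempty schedules.

If the last step applied is $(i,\ell)$, then $\alpha^*(Z)\ge L\ge r$ and $|\alpha^*|\le L(|\ell|+1)$. Lemma 1(a) and (5) now give (2).

To prove (3), fix $i$ and write $k=k_i$ and $\theta=(P(A))_{A\in\mathcal A_i}$. Let $\alpha$ be the parameter after all steps of index greater than $i$. It is independent of the remaining schedule.

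Condition on $\alpha$ and on the remaining schedule. Each remaining step has a nonrandom effect on the masses of its own cells, and hence on the masses of the coarser cells used by later steps. So (4) may be applied repeatedly, with nonrandom $C$ and $L$. It shows that the law of $P$ has a density with respect to $\mathcal D(\alpha)$ that is a function of $\theta$ alone. The same is true after averaging over the remaining schedule.

It follows that, given $\alpha$, the vector $\theta$ is independent of the conditional laws of $P$ within the cells. If $\lambda$ is the law of $\theta$ given $\alpha$, the posterior of $\theta$ given $\alpha$ and $\mathbf x$ is therefore proportional to $\prod_A\theta_A^{n_A}\lambda(d\theta)$, where the $n_A$ are the cell counts.

Take $\ell_A=n_A+1$, so that $|\ell|=n+k$. With probability at least $u_i(\ell)/2$, the step $(i,\ell)$ is the only remaining one. In that event $\theta$ is Dirichlet with parameters $\alpha(A)+L\ell_A$. Put $\Lambda=\prod_A(n_A/n)^{n_A}$. Since $L\ge|\alpha|+n$,
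$$\int\prod_A\theta_A^{n_A}\,d\lambda\ge\frac{u_i(\ell)}2\,\frac{\prod_A(\alpha(A)+L\ell_A)_{n_A}}{(|\alpha|+L|\ell|)_n}\ge\frac{u_i(\ell)}2\,\frac{\prod_A(Ln_A)^{n_A}}{\{L(n+k+1)\}^n}\ge\frac{u_i(\ell)}2\,e^{-k-1}\Lambda .$$
On the other hand, Pinsker's inequality gives
$$\prod_A\theta_A^{n_A}\le\Lambda\exp(-2n\|P-\hat F_{\mathbf x}\|_i^2).$$
So the posterior mean of $\exp(2n\|P-\hat F_{\mathbf x}\|_i^2)$ is at most $2e^{k+1}/u_i(\ell)$. This bound is free of $\alpha$. Averaging over $\alpha$ and using Jensen's inequality, we obtain (3) for $p_n$-almost all $\mathbf x$. On the null set where (3) fails for some $i$, take $\mathcal P_{\mathbf x}=\delta_{\hat F_{\mathbf x}}$.

By (1) and (3), for all $F_0$ and $\mathbf x$,
$$W(\mathcal P_{\mathbf x},\delta_{F_0})\le\Delta_{i,n}+\|\hat F_{\mathbf x}-F_0\|_i+\omega_i(F_0).\tag{6}$$
Letting $n\to\infty$ and then $i\to\infty$ proves consistency. Finally, $\alpha^*\ge\nu$ gives $\mu^n\ll p_n$. It also gives full support, because $\mathcal D(\alpha^*)$ has full support whenever $\alpha^*$ does ([4], Section 3). ∎

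**THEOREM 2.** *Let $\mathcal P$ be an MDP compatible with $\mathcal Q$.*

(a) *If $\mathcal Q$ is carried by nonatomic measures, then $\sum D_n=\infty$ a.s.*

(b) *If $\mathcal X$ is finite with at least two points, and $\mathcal Q$ is the point mass at the uniform law, then $\sum D_n^2=\sum W_n^2=\infty$ a.s.*

(c) *If $\mathcal Q$ is the point mass at $F=\frac12(\delta_y+\delta_z)$, with $y\ne z$, then there are $c,s>0$ such that a.s. $W_n\ge c(n+1)^{-s}$ for all large $n$.*

PROOF. We use a theorem of Kabanov, Liptser and Shiryaev ([14]; [19], Chapter VII, §6). Suppose that two laws $p,q$ on $\mathcal X^\infty$ are mutually singular and that $q_n\ll p_n$ for all $n$. Then $\sum h_n^2=\infty$ $q$-a.s., where $1-h_n^2$ is the Hellinger affinity of their predictive laws for $X_{n+1}$.

In (a), $\mathcal P$ is carried by discrete measures. In (b), it gives no mass to the uniform law. In both cases the priors are mutually singular. So are the laws of the infinite sample, since the empirical measures converge to the sampled distribution.

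Part (a) follows from $h_n^2\le D_n$. In (b), if $\mathcal X$ has $k$ points, then $h_n^2\le2kD_n^2$. Also $W_n\ge D_n\min_{y\ne z}\rho(y,z)$, by convexity of $d$.

For (c), write $\mathcal P=\int\mathcal D(\alpha)H(d\alpha)$. Compatibility gives $p_2\{(y,z)\}>0$. Hence, for some integer $L$, the set
$$B=\{\alpha:\ \alpha\{y\}\ge1/L,\ \alpha\{z\}\ge1/L,\ |\alpha|\le L\}$$
has $H(B)>0$. Let $\mathbf x$ consist of $j\ge1$ copies of $y$ and $n-j\ge1$ copies of $z$, as is a.s. the case for large $n$. For $\alpha\in B$, since $(L)_n\le n!\,(n+1)^{L-1}$,
$$m_\alpha^n\{\mathbf x\}\ge\frac{(j-1)!\,(n-j-1)!}{L^2\,(L)_n}\ge L^{-2}(n+1)^{-L-1}\binom nj^{-1}.$$
Exchangeability gives $p_n\{\mathbf x\}\le\binom nj^{-1}$. So $B$ has posterior probability at least $H(B)L^{-2}(n+1)^{-L-1}$.

Let $f=\rho(\cdot,y)$. For $\alpha\in B$, the variance of $Pf$ under $\mathcal D(\alpha+\sum_l\delta_{x_l})$ is at least $\rho(y,z)^2(L+n+1)^{-3}$. Since $d(P,F)\ge|Pf-Ff|\ge(Pf-Ff)^2$, part (c) holds with $s=L+4$. ∎

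## 4. The uniform adequacy of mixtures of Dirichlet processes

We treat uncountable spaces first, and then the general case.

**THEOREM 3.** *Let $\mathcal X$ be an uncountable Polish space and $\mathcal Q$ any prior. Let $\varepsilon>0$, and let $(\varepsilon_n)$ be regular with $\sum\varepsilon_n=\infty$. There is a robust MDP, compatible with $\mathcal Q$, such that*
$$\Pr\{\max(W_n,V_n)\le\varepsilon_n\text{ for all }n\ge0\}\ge1-\varepsilon.\tag{7}$$
*If every nonempty open subset of $\mathcal X$ is uncountable and $s>0$ is given, the MDP can be chosen so that also*
$$\Pr\{W_n\le\varepsilon(n+1)^{-s}\text{ for all }n\ge0\}\ge1-\varepsilon.\tag{8}$$

PROOF. We may assume $\varepsilon<1$. Increasing $s$ if necessary, take it to be a positive integer such that $\varepsilon_n\ge c(n+1)^{-s}$ for some $0<c\le\varepsilon$. Put
$$r=s+5,\qquad\eta=c\varepsilon/32,\qquad C_j=(2r/\gamma_j)^r.$$
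Let $w_j$ and $S_n$ be given by Lemma 3 for the sequence $\varepsilon_n/4$.

*Construction.* The measure $q_1$ has only countably many atoms. For (7), let $Z$ consist of one point that is not an atom, and let each $T_j$ map $\mathcal X$ to that point. For (8), choose such a point in every nonempty member of a countable base, and let $Z$ be the resulting countable dense set. In this case let $T_jy$ be the first point of $Z$ within distance $\eta/C_j$ of $y$. In both cases $q_1(Z)=0$. Put
$$F_j=(1-\gamma_j)F+\gamma_j\,F\circ T_j^{-1}.$$
By bounded convergence we can choose $M_j$ so large that
$$C_j\int\varphi(M_j,F_j)\,\mathcal Q(dF)\le\eta.\tag{9}$$
In particular $M_j\ge C_j/\eta\ge r/\gamma_j$. Define
$$\alpha_{j,F}=M_jF_j+\nu,\qquad\Pi=\sum_jw_j\int\mathcal D(\alpha_{j,F})\,\mathcal Q(dF).$$
Let $\mathcal P=(1-\kappa)\Pi+\mathcal R$ be the robust MDP of Theorem 1.

*Marginal laws.* Fix $n\ge0$, and put $B=(Z^c)^n$. Set
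$$M_j'=(1-\gamma_j)M_j,\qquad b_j=\frac{(M_j')^n}{(M_j+1)_n},\qquad\sigma_{j,F}=m^n_{\alpha_{j,F}}(B).$$
Since $\alpha_{j,F}\ge M_j'F$ and $|\alpha_{j,F}|=M_j+1$,
$$m^n_{\alpha_{j,F}}\ge b_jF^n.\tag{10}$$
We also have
$$(1-\gamma_j)^n\le C_j(n+1)^{-r},\qquad\sigma_{j,F}\le C_j(n+1)^{-r}.\tag{11}$$
The first bound follows from $e^{-n\gamma_j}\le(1+n\gamma_j/r)^{-r}$. The second is Lemma 1(a) with $t=2/\gamma_j$.

For $a>0$ we have $a^n/(a+1)_n\ge1-n(n+1)/(2a)$. Apply this with $a=M_j$ and with $a=M_j'\ge M_j/2$, and note that $\sigma_{j,F}\le(M_j'+1)_n/(M_j+1)_n$. We find that
$$b_j\ge\Big(1-\frac{(n+1)^2}{M_j}\Big)\max\{(1-\gamma_j)^n,\ \sigma_{j,F}\}.$$
By (11) and $C_j/M_j\le\eta$, it follows that
$$\max\{(1-\gamma_j)^n,\ \sigma_{j,F}\}\le b_j+\eta(n+1)^{2-r}.\tag{12}$$
Therefore $b:=\sum_jw_jb_j$ satisfies
$$b\ge S_n-\eta(n+1)^{2-r}\ge\frac{S_n}2\ge\frac1{2(n+1)}.$$
Put $v_j=w_jb_j/b$. As $b_j\le(1-\gamma_j)^n$,
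$$v_j\le2w_j(1-\gamma_j)^n/S_n\le2w_jC_j(n+1)^{1-r}.\tag{13}$$

*Comparison of posteriors.* Let $J$ be the joint law of $(P,\mathbf x)$ under the prior $\mathcal P$. Define a second law $J'$ as follows. Draw $j$ from $(v_j)$ and, independently, $F$ from $\mathcal Q$. Then draw $\mathbf x$ from $F^n$, and $P$ from $\mathcal D(\alpha_{j,F}+\sum_l\delta_{x_l})$. The $\mathbf x$-marginal of $J'$ is $q_n$, which is carried by $B$.

By conjugacy and (10), $J\ge(1-\kappa)b\,J'$. In particular $\mathcal P$ is compatible with $\mathcal Q$. By (12) and (2),
$$J(\mathbf x\in B)\le(1-\kappa)\{b+\eta(n+1)^{2-r}\}+\eta(n+1)^{-r}.$$
Write $\mathcal P'_{\mathbf x}=J'(\cdot\mid\mathbf x)$. Lemma 2 and $1-\kappa\ge\frac12$ yield
$$\int\|\mathcal P_{\mathbf x}-\mathcal P'_{\mathbf x}\|\,q_n(d\mathbf x)\le3\eta(n+1)^{2-r}/b\le6\eta(n+1)^{3-r}.\tag{14}$$

In the construction of $J'$, given $\mathbf x$, the measure $F$ has law $\mathcal Q_{\mathbf x}$, and $j$ is independent of $F$ with law $(v_j)$. Thus $(P,F)$ is a coupling of $\mathcal P'_{\mathbf x}$ and $\mathcal Q_{\mathbf x}$. Put $t_j=\sup_y\rho(y,T_jy)\le1$. Then $\|F_j-F\|\le\gamma_j$ and $d(F_j,F)\le\gamma_jt_j$. Lemma 1(b), with $G=F_j$, and the triangle inequality give
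$$V_n\le\sum_jv_j\gamma_j+R_n,\qquad W_n\le\sum_jv_j\gamma_jt_j+R_n,\tag{15}$$
where, with $\mathbf x=\mathbf X_n$,
$$R_n=\|\mathcal P_{\mathbf x}-\mathcal P'_{\mathbf x}\|+(n+1)\sum_jv_j\int\varphi(M_j,F_j)\,\mathcal Q_{\mathbf x}(dF).$$

*Conclusion.* By (9), (13) and (14),
$$ER_n\le8\eta(n+1)^{3-r}=8\eta(n+1)^{-s-2}.$$
Markov's inequality, summed over $n$, shows that
$$R_n\le\tfrac c2(n+1)^{-s}\quad\text{for all }n\ge0,$$
except on an event of probability at most $32\eta/c=\varepsilon$.

By (13) and Lemma 3, $\sum_jv_j\gamma_j\le\varepsilon_n/2$. So (15) gives (7). In the second case $t_j\le\eta/C_j$, and (13) gives
$$\sum_jv_j\gamma_jt_j\le2\eta(n+1)^{1-r}\le\tfrac\varepsilon2(n+1)^{-s}.$$
This proves (8). ∎

**THEOREM 4.** *Let $\mathcal X$ be any Polish space, $\mathcal Q$ any prior and $\varepsilon>0$. There is a robust MDP, compatible with $\mathcal Q$, such that*
$$\Pr\{\max(W_n,V_n)\le\varepsilon\text{ for all }n\ge0\}\ge1-\varepsilon.$$
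*If $\mathcal X$ is finite, the bound $\varepsilon$ inside the braces may be replaced by $\varepsilon(n+1)^{-s}$, for any given $s<\frac12$.*

PROOF. For uncountable $\mathcal X$, apply Theorem 3 with $\varepsilon_n=\varepsilon/(n+1)$.

For countable $\mathcal X$, replace $\rho$ by the discrete metric. This only increases $W$, so it strengthens both the bound and robustness. It also makes $V\le W$. Take $s=0$ if $\mathcal X$ is infinite. If $\mathcal X$ is finite, take $0\le s<\frac12$ and let every $\mathcal A_i$ be the partition into points.

Let $\mathcal P$ be obtained from $\Pi=\int\mathcal D(MF+\nu)\,\mathcal Q(dF)$ by Theorem 1, with $Z=\mathcal X$, $r=1$ and a small $\eta$. Put $N=\lceil\eta^{-1/2}\rceil$.

Define $J$ and $J'$ as in the preceding proof, with the single parameter $MF+\nu$ in place of the $\alpha_{j,F}$. Then $J\ge(1-\kappa)\{M^n/(M+1)_n\}J'$, so $\mathcal P$ is compatible with $\mathcal Q$. Lemma 2, with $B=\mathcal X^n$, and Lemma 1(b) give
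$$EW_n\le\eta+\frac{(n+1)^2}M+(n+1)\int\varphi(M,F)\,\mathcal Q(dF).$$
Choose $M$, depending on $\eta$, so that this is at most $2\eta$ for all $n<N$. The probability that $W_n>\varepsilon(n+1)^{-s}$ for some $n<N$ is then at most $2\eta N^{3/2}/\varepsilon$. This tends to zero with $\eta$.

For $n\ge N$, inequality (6) gives $W_n\le\Delta_{i,n}+\omega_i(F)+Y_n$, where
$$Y_n=\|\hat F_{\mathbf X_n}-F\|_i+W(\mathcal Q_{\mathbf X_n},\delta_F)$$
does not depend on $\mathcal P$. Fix $i$ with $\Pr\{\omega_i(F)>\varepsilon/3\}\le\varepsilon/2$. In the finite case $\omega_i=0$. Since $\eta^{-1}\le n^2$ for $n\ge N$, we have $\sup_{n\ge N}(n+1)^s\Delta_{i,n}\to0$ as $\eta\to0$.

It remains to show that $(n+1)^sY_n\to0$ a.s. For $s=0$ this follows from the strong law and Doob's theorem ([13], Chapter 6), by which $\mathcal Q_{\mathbf X_n}\to\delta_F$ weakly, $\Pr$-a.s.

In the finite case, let $F'$ be drawn from $\mathcal Q_{\mathbf X_n}$. Then $(F',\mathbf X_n)$ has the same law as $(F,\mathbf X_n)$. The inequalities of Jensen and Minkowski give
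$$EY_n^m\le3^mE\|\hat F_{\mathbf X_n}-F\|^m=O(n^{-m/2})$$
for every $m\ge1$. Now apply the Borel–Cantelli lemma with $m$ large.

A sufficiently small $\eta$ therefore has the required property. ∎

Say that a positive sequence $(\varepsilon_n)$ is *attainable for $W$* if, for every prior and every $\varepsilon>0$, some compatible MDP satisfies $\Pr\{W_n\le\varepsilon_n\text{ for all }n\ge0\}\ge1-\varepsilon$. Attainability for $V$, and for the predictive error $D$, is defined in the same way.

**THEOREM 5.** *Let $\mathcal X$ be Polish.*

(a) *If every nonempty open subset of $\mathcal X$ is uncountable, a positive sequence is attainable for $W$ if and only if $\inf_n(n+1)^s\varepsilon_n>0$ for some $s$.*

(b) *If $\mathcal X$ is uncountable, a regular sequence is attainable for $V$ if and only if $\sum\varepsilon_n=\infty$. The same holds for $D$.*

(c) *If $\mathcal X$ is finite with at least two points, $(n+1)^{-s}$ is attainable for $W$, $V$ and $D$ when $s<\frac12$, and for none of them when $s>\frac12$.*

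*The attainable sequences named here are attained by robust MDP's.*

PROOF. Sufficiency is contained in Theorems 3 and 4. Necessity in (a), (b) and (c) follows from parts (c), (a) and (b) of Theorem 2, respectively. For (b), recall that every uncountable Polish space carries a nonatomic probability measure. ∎

## 5. Interpretation and applications of the main results

At $n=0$, Theorem 4 contains the adequacy theorem of [4] for Polish spaces. It also gives approximation in $V$. Every linear combination of $P(B_1),\dots,P(B_k)$ is an affine function of some $Pf$ with $0\le f\le1$. So by the Cramér–Wold theorem, convergence in $V$ implies convergence in law of these vectors, for arbitrary Borel sets.

We turn to Bayes rules. Let $L(P,a)$ be a bounded loss with $|L(P,a)-L(G,a)|\le d(P,G)$. The posterior risks of an action under $\mathcal P$ and under $\mathcal Q$ differ by at most $W_n$. Hence a Bayes action for the MDP is within $2W_n$ of optimal for $\mathcal Q$. For a loss that is a 1-Lipschitz function of $Pf$, with $f$ Borel and $0\le f\le1$, the same holds with $2V_n$.

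Take, for instance, any parametric Bayes model on $R^m$. By (8), with probability at least $1-\varepsilon$, one MDP gives actions within $2\varepsilon(n+1)^{-s}$ of the parametric optimum. This holds for all $n$ and for all losses of the first kind at once. For $s>\frac12$ the difference between the two posteriors is of smaller order than the usual parametric sampling error. Yet the MDP is consistent when the parametric model is false.

The consistency can be made quantitative. On $[0,1]^m$ with the maximum norm, let $\mathcal A_i$ consist of the dyadic cubes of side $2^{-i}$, each split by $Z$. Then $k_i\le2^{im+1}$, and Proposition 1 of [20] gives
$$d(P,G)\le2^{-I}+\sum_{i=1}^I2^{2-i}\|P-G\|_i .$$
Take $2^{Im}$ of order $n$, and use (3) together with $E_{F_0}\|\hat F_{\mathbf X_n}-F_0\|_i\le(k_i/n)^{1/2}$. With the version of the posterior given by Theorem 1, the MDP of Theorem 3 then satisfies
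$$\sup_{F_0}E_{F_0}W(\mathcal P_{\mathbf X_n},\delta_{F_0})=O\big((\log n)^{3/2}\,n^{-1/\max(m,2)}\big).$$
Up to the logarithm, this is the worst-case rate of the empirical measure.

The following example shows that increasing $M$ in $\int\mathcal D(MF)\,\mathcal Q(dF)$ does not give uniform adequacy. On $[0,1]$ let $P_\theta=\theta\delta_0+(1-\theta)\lambda$, with $\lambda$ Lebesgue measure, and put
$$\psi(\theta)=\int_0^{1/2}\log(\theta+u)\,du+\tfrac12\log(1-\theta).$$
Since $\psi'(\frac12)=\log2-1<0$, there is $\theta'\in(0,\frac12)$ with $\psi(\theta')>\psi(\frac12)$. Let $\mathcal Q$ give equal mass to $P_{\theta'}$ and $P_{1/2}$.

Suppose that $F=P_{1/2}$, that $n=M$, and that $n_0$ observations equal zero. Under the mixture, the likelihood of $\theta$ is proportional to $(M\theta)_{n_0}\{M(1-\theta)\}^{M-n_0}$. Its logarithm is $M\log M+M\psi(\theta)+o(M)$ a.s. So the mixture selects $\theta'$, and its predictive law tends to $\frac12(P_{\theta'}+P_{1/2})$. The posterior of $\mathcal Q$, however, concentrates at $P_{1/2}$. Thus, on an event of probability $\frac12$,
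$$\liminf_{M\to\infty}W_M\ge\tfrac12\,d(P_{\theta'},P_{1/2})>0 .$$

These results have some limitations. The probability $\Pr$ averages over the prior, so the merging bounds are not asserted for every sample or every parameter value. The mixtures are not designed for computation. In general they cannot be finite or even countable: if $F=\frac12(\delta_u+\delta_{u+1})$ with $u$ uniform on $[0,1]$, no countable mixture of Dirichlet priors satisfies $q_2\ll p_2$. We have not treated the nonmetrizable compact spaces allowed in [4]. Nor have we determined the best speed on countably infinite spaces, or the behavior at the exponent $\frac12$ on finite ones.

## REFERENCES

[1] ANTONIAK, C. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2** 1152–1174.

[2] BLACKWELL, D. and DUBINS, L. (1962). Merging of opinions with increasing information. *Ann. Math. Statist.* **33** 882–886.

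[3] CATALANO, M. and LAVENANT, H. (2024). Hierarchical integral probability metrics: a distance on random probability measures with low sample complexity. arXiv:2402.00423.

[4] DALAL, S. R. and HALL, G. J., JR. (1980). On approximating parametric Bayes models by nonparametric Bayes models. *Ann. Statist.* **8** 664–672.

[5] DALAL, S. R. and HALL, W. J. (1983). Approximating priors by mixtures of natural conjugate priors. *J. Roy. Statist. Soc. Ser. B* **45** 278–286.

[6] DIACONIS, P. and FREEDMAN, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* **14** 1–26.

[7] DIACONIS, P. and FREEDMAN, D. (1990). On the uniform consistency of Bayes estimates for multinomial probabilities. *Ann. Statist.* **18** 1317–1327.

[8] DIACONIS, P. and YLVISAKER, D. (1985). Quantifying prior opinion. In *Bayesian Statistics* **2** 133–156. North-Holland, Amsterdam.

[9] DOLERA, E. and MAININI, E. (2020). Lipschitz continuity of probability kernels in the optimal transport framework. arXiv:2010.08380.

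[10] FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

[11] FREEDMAN, D. (1963). On the asymptotic behavior of Bayes' estimates in the discrete case. *Ann. Math. Statist.* **34** 1386–1403.

[12] FREEDMAN, D. and DIACONIS, P. (1983). On inconsistent Bayes estimates in the discrete case. *Ann. Statist.* **11** 1109–1118.

[13] GHOSAL, S. and VAN DER VAART, A. (2017). *Fundamentals of Nonparametric Bayesian Inference.* Cambridge University Press.

[14] KABANOV, YU. M., LIPTSER, R. S. and SHIRYAEV, A. N. (1977). On the question of absolute continuity and singularity of probability measures. *Math. USSR-Sb.* **33** 203–221.

[15] LINERO, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

[16] LYDDON, S. P., WALKER, S. G. and HOLMES, C. C. (2018). Nonparametric learning from Bayesian models with randomized objective functions. arXiv:1806.11544.

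[17] REGAZZINI, E. and SAZONOV, V. V. (2000). Approximation of laws of random probabilities by mixtures of Dirichlet distributions with applications to nonparametric Bayesian inference. *Teor. Veroyatnost. i Primenen.* **45** 103–124.

[18] RYABKO, D. and HUTTER, M. (2006). On sequence prediction for arbitrary measures. arXiv:cs/0606077.

[19] SHIRYAEV, A. N. (1996). *Probability*, 2nd ed. Springer, New York.

[20] WEED, J. and BACH, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* **25** 2620–2648.

[21] WU, B., WEINSTEIN, E. N., SALEHI, S., WANG, Y. and BLEI, D. M. (2024). Adaptive nonparametric perturbations of parametric models with generalized Bayes. arXiv:2412.10683.
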